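# When the Most Stable Split Is One the Teacher Ignores: A Sharp Threshold for Knowledge Distillation Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge distillation decision tree (KDDT) explains a black-box teacher by fitting many stumps at each node and splitting on the covariate they select most often. Large pseudo-samples are meant to make this vote reliable. We ask whether the vote can systematically prefer a covariate that the teacher ignores. We show that it can, even when the $p$ covariates are independent fair bits, and that larger pseudo-samples bring the failure about. For a generic two-class teacher without main effects, every ignored covariate outranks every used covariate once each stump has $n\ge C\log p$ observations. The worst-case threshold is sharp. No fixed teacher is misranked for $n\le(1-\varepsilon)\log_2p$ and $p$ large, while one teacher of three variables is completely misranked for all $n\ge(1+\varepsilon)\log_2p$. Across this threshold its distilled tree grows from $6$ leaves to $6\cdot2^{p-3}$. We also prove that $n=2$ and $n=3$ are the only sample sizes that are safe for all teachers in all dimensions.

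## 1 Introduction

A decision tree trained on the predictions of a black-box model is often read as an explanation of that model. Such a reading requires that the tree not depend on the accidents of the pseudo-data. Zhou, Zhou and Hooker (2018) addressed this by enlarging the pseudo-sample until a test separates the best split from its competitors. Lu and Lee (2022) proposed the KDDT, which instead holds a vote. At each node it fits $N$ stumps on independent pseudo-samples of size $n$. The probability that a stump selects a covariate is called its *first-level stability*, and the most stable covariate is chosen. Their theory lets $n\to\infty$ under a unique optimal split. However, at a given $n$ the algorithm maximizes a selection probability, which need not order the covariates as the impurity decrease does.

Several earlier studies bear on this. Votes over splits were used by Dannegger (2000) and by Meng et al. (2016), whose guarantee relies on a gap between population gains. The error bound for stability selection (Meinshausen and Bühlmann, 2010) assumes that the base procedure is no worse than random guessing. Selection frequencies are known to be biased when covariates have unequal numbers of cut points (Strobl et al., 2007), and correlated covariates are known to split their votes (Faletto and Bien, 2022). Neither cause is present for independent bits. In that setting, Tan, Klusowski and Balasubramanian (2024) proved exponential lower bounds for greedy trees by coupling them to trees with totally random splits; see also Blum et al. (2024). Those results describe a greedy tree as blind to pure interactions.

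In this paper, we ask when first-level stability ranks the covariates a teacher uses above those it ignores. We find that the vote can be strictly worse than blind: it pushes the interacting covariates to the bottom of the ranking, and increasing $N$ makes the mistake reproducible. We locate the sample size at which this begins, including the leading constant, and determine all sample sizes at which no misranking is possible. To our knowledge, neither the reversal nor its threshold has been described before.

Section 2 introduces the setting and summarizes the results. Section 3 gives their consequences for tree construction, Section 4 presents two examples, and Section 5 concludes. Formal statements and proofs are collected in Appendix A.

## 2 First-level Stability

### 2.1 Knowledge Distillation Process

We work at one node, with the following components.

- **Covariates.** $X$ is uniform on $\{-1,1\}^p$. Each covariate has one possible split, so the first-level vote determines the whole split.
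- **Teacher model.** A nonconstant function $f:\{-1,1\}^p\to[-1,1]$ generates a label $Y\in\{-1,1\}$ with $E[Y\mid X]=f(X)$. A hard classifier is the case $|f|\equiv1$.
- **Pseudo-data.** We draw $n\ge2$ independent copies $(x^a,y_a)$ of $(X,Y)$. The label vector is $y$, and $c_j\in\{-1,1\}^n$ is the column of covariate $j$. A bar denotes an average over rows.
- **Stump.** Splitting on $j$ reduces the sum of squared errors by $n(1-\bar y^2)r_j^2$. Here $r_j=r(c_j,y)$ is the sample correlation, set to zero if either vector is constant. The stump maximizes $|r_j|$, which is also the choice made by CART's Gini criterion. Ties are broken by independent uniform tags.

Let $v_n(j)$ be the probability that the stump selects $j$. Samples with constant $y$ give every covariate the same chance, so discarding them would change no comparison.

### 2.2 Faithfulness and Reversal

Write $\chi_S(x)=\prod_{i\in S}x_i$, $\hat f(S)=E[f(X)\chi_S(X)]$ and $\mu=\hat f(\emptyset)$. The coefficients $\hat f(\{j\})$ are the *main effects*.

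**Definition 1 (Used and ignored covariates).** Covariate $j$ is *used* if $f$ depends on it, that is, if $\hat f(S)\ne0$ for some $S\ni j$. Otherwise it is *ignored*. There are $k$ used and $q=p-k\ge1$ ignored covariates.

When $p$ varies and the teacher is fixed, only the number of ignored covariates changes.

**Definition 2 (Faithful and reversed votes).** The vote is *faithful* if $v_n(j)>v_n(z)$ for every used $j$ and every ignored $z$. It is *reversed* if $v_n(j)<v_n(z)$ for every such pair.

Our main example is the hard classifier that tests whether three bits agree:

$$f_3(x)=\tfrac12(x_1x_2+x_1x_3+x_2x_3-1).$$

**Table 1.** Theorems classified by teacher and sample size.

| Theorem | Teacher | Sample size | Vote |
|---|---|---|---|
| 1 | no main effects, $\mu\ne0$, each used covariate in a two-way interaction | $n\ge C_f\log p$ | reversed |
| 2 | $f_3$ | $n\ge\max\{n_\varepsilon,(1+\varepsilon)\log_2p\}$ | reversed |
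| 3 | any fixed teacher | $n\le\log_2p-\log_2\log p-C_f$ | faithful |
| 4 | all teachers, all $p$ | any given $n$ | always faithful if and only if $n\in\{2,3\}$ |

Among teachers without main effects on $k\ge2$ given covariates, the conditions of Theorem 1 exclude only a subset of finitely many hyperplanes. Theorems 2 and 3 together identify $\log_2p$ as the sharp worst-case threshold.

Informally, the reversal is a splitting of votes. Without main effects, a used covariate beats an ignored one with probability exactly $1/2$. But an interaction in an unbalanced teacher correlates the sample gains of the two covariates involved, although the covariates themselves are independent. They tend to score well on the same samples, and only one of them can win. Below $\log_2p$, many columns separate the labels perfectly, and the vote is decided by ties among them. Theorem 3 shows that these ties favor the used covariates.

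## 3 Consequences for Constructing KDDT

Consider the tree that splits each node on a covariate of maximal first-level stability among those not yet split on. It stops when the teacher is constant on the node. We call any such tree a *limiting KDDT*. For fixed $n$ and $p$, the law of large numbers shows that the voting algorithm returns a limiting KDDT with probability tending to one as $N\to\infty$.

Corollary 1 describes these trees for $f_3$. Below the threshold, they have six leaves and mention only $x_1,x_2,x_3$. Above it, every path splits on all $p-3$ ignored covariates before it reaches a used one. A hybrid KDDT reports only its upper nodes as the interpretation. If these lie in the first $p-3$ levels, they explain none of the teacher's variance.

## 4 Examples

### 4.1 Example with Eleven Covariates

The effect can be large in low dimension. Let $p=11$, and let $f=1$ when $x_1=\dots=x_{10}$ and $f=-1$ otherwise. By the proof of Theorem 1, $(\sqrt n\,r_j)_j$ converges to a Gaussian vector $Z$ with unit variances. The first ten coordinates have common correlation $\rho=510/511$, and $Z_{11}$ is independent of them.

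Write $Z_j=\sqrt\rho\,G+\sqrt{1-\rho}\,G_j$ for $j\le10$, with independent standard normal $G,G_j$. The density of $|Z_{11}|$ is at most $\sqrt{2/\pi}$, and $E\max_j|G_j|\le\sqrt{2\log20}$. Hence

$$\lim_{n\to\infty}v_n(11)\ge\frac12-\sqrt{\frac2\pi}\sqrt{\frac{2\log20}{511}}>0.41 .$$

For all large $n$, each used covariate therefore has stability below $0.06$. Take $N=100$, the value used by Lu and Lee. By Chernoff's bound, the ignored covariate fails to win with probability at most

$$10\left\{1-(\sqrt{0.41}-\sqrt{0.06})^2\right\}^{100}<10^{-6}.$$

A single stump would have selected a used covariate at least half the time.

### 4.2 Example with a Unique Optimal Split

The teacher $(1-\tau)f_3+\tau x_1$, with $0<\tau<1$, has the unique optimal split $x_1$. Each $v_n(j)$ is continuous in $\tau$. For fixed $p$, any finite range of sample sizes covered by Theorem 2 therefore remains reversed when $\tau$ is small. The winner is then a used covariate at $n=2,3$, an ignored covariate over an arbitrarily long range of $n$, and a used covariate again as $n\to\infty$.

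## 5 Discussion

A covariate that reproducibly wins the vote need not be one that the teacher uses. For independent bits, misranking can start at $n=4$ for unrestricted teachers, and at $n\sim\log_2p$ for a fixed teacher in high dimension. The same examples show that a stump can be worse than random guessing as a base procedure for stability selection, even with independent covariates.

Our results concern binary covariates, two classes, and the squared-error or Gini criterion. The constant in Theorem 2 is attained by $f_3$, and we do not claim it for every teacher in Theorem 1. The reversal theorems do not cover balanced teachers such as $x_1x_2$. For $n=4$ we prove that faithfulness can fail, but not that a complete reversal can occur. Continuous covariates and the width of the window around $\log_2p$ remain open.

## A Theorems and Proofs

Logarithms without a subscript are natural. For $|t|\le1$, let

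$$I(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)=\sum_{m\ge1}\frac{t^{2m}}{2m(2m-1)}.$$

This is the rate function $\sup_\lambda(\lambda t-\log\cosh\lambda)$ of a fair sign, and $I(1)=\log2$. The series shows that $t^2/2\le I(t)\le t^2$, that $u\mapsto I(\sqrt u)$ is convex and increasing, and that $I(\theta t)\ge\theta^2I(t)$ when $\theta\ge1$ and $|\theta t|\le1$.

**Lemma 1 (Vote splitting).** *Let $f$ be a fixed teacher without main effects, and consider a sequence of pairs $(n,p)$ with $p\to\infty$. Suppose that for each used $j$ there are a used $i\ne j$ and a constant $\delta\in(0,1)$ such that*

$$p^2\,P\big\{\min(nI(r_i),nI(r_j))\ge(1+\delta)\log p\big\}\to\infty. \tag{1}$$

*Then the vote is reversed for all but finitely many terms of the sequence.*

*Proof.* We first bound the score of an ignored covariate. Fix a nonconstant $y$ with class sizes $n_\pm$. Let $c$ be a uniform column, with means $m_\pm$ on the two classes, and let $r=r(c,y)$. The between-class variance of $c$ is $r^2(1-\bar c^2)$, so

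$$\frac{n_+m_+^2+n_-m_-^2}{n}=\bar c^2+r^2(1-\bar c^2)\ge r^2 .$$

Jensen's inequality gives $nI(r)\le D_++D_-$, where $D_\pm=n_\pm I(m_\pm)$. These two variables are independent, and Chernoff's bound gives $P(D_\pm\ge u)\le2e^{-u}$. Thus $Ee^{(1-\delta/3)D_\pm}\le6/\delta$, and

$$P\{nI(r)\ge(1+\delta)\log p\}\le36\,\delta^{-2}p^{-1-\delta/3}.$$

The ignored columns are independent of $(c_i,c_j,y)$. Let $E_{ij}$ be the event that both $i$ and $j$ beat every ignored covariate. A union bound and (1) give $p^2P(E_{ij})\to\infty$.

Since $\hat f(\{j\})=0$, the bit $X_j$ is independent of $Y$. Given $y$, the column $c_j$ and the $q$ ignored columns are therefore independent and uniform. So $j$ beats all ignored covariates with probability $1/(q+1)$. Moreover,

$$P(X_i=u,X_j=w,Y=\pm1)=\tfrac18\big\{1\pm(\mu+\hat f(\{i,j\})uw)\big\}$$

is symmetric in $u,w$. Given $E_{ij}$, covariate $j$ thus loses to $i$ with probability $1/2$. Consequently

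$$v_n(j)\le\frac1{q+1}-\frac12P(E_{ij})=\frac1p+O(p^{-2})-\frac12P(E_{ij}).$$

Eventually every used covariate has stability below $1/p$. The ignored covariates have a common stability, which must then exceed $1/p$. ∎

**Theorem 1 (Reversal at logarithmic sample size).** *Suppose that $f$ has no main effects, that $\mu\ne0$, and that for each used $j$ there is an $i\ne j$ with $\hat f(\{i,j\})\ne0$. There is a constant $C_f$ such that the vote is reversed for all $p>k$ and all $n\ge C_f\log p$.*

*Proof.* Put $\sigma^2=1-\mu^2>0$ and $V_j=(Y-\mu)X_j/\sigma$. These variables have mean zero and variance one. Since $(Y-\mu)^2=1+\mu^2-2\mu Y$, their correlations are

$$\rho_{ij}=-2\mu\hat f(\{i,j\})/\sigma^2\qquad(i\ne j).$$

The correlation matrix is positive definite because $(Y-\mu)^2\ge(1-|\mu|)^2>0$. For nonconstant $c_j$ and $y$,

$$r_j=\frac{\sigma\bar V_j-\bar c_j(\bar y-\mu)}{\sqrt{(1-\bar c_j^2)(1-\bar y^2)}}. \tag{2}$$

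If the theorem fails, there is a sequence with $n/\log p\to\infty$ along which the vote is not reversed. Passing to a subsequence, either $p$ is constant or $p\to\infty$.

*Case 1: $p$ is constant.* By (2), $(\sqrt n\,r_j)_j$ converges in law to a centered Gaussian vector $Z$ with the above correlation matrix. Ties among the $|Z_j|$ have probability zero, so the selection probabilities converge.

Fix a used $j$ and an ignored $z$, and note that $Z_z$ is independent of the other coordinates. For $t>0$, put

$$H_t(s)=P(|Z_l|\le t\text{ for all }l\ne j,z\mid Z_j=s).$$

We use the argument behind the inequality of Šidák (1967). By Anderson (1955), the centered Gaussian measure of $B+su$ is nonincreasing in $|s|$ for every symmetric convex set $B$ and every vector $u$. The conditional mean here is $s(\rho_{lj})_l$, and $(\rho_{lj})_l\ne0$. So $H_t$ is even, positive, nonincreasing in $|s|$, and tends to zero. It is also analytic, and hence strictly decreasing in $|s|$. With $\gamma$ the standard normal law,

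$$\lim_n\{v_n(z)-v_n(j)\}=2\int_0^\infty\!\!\int_{-t}^t\{H_t(s)-H_t(t)\}\,d\gamma(s)\,d\gamma(t)>0 .$$

This holds for every such $j,z$, which is a contradiction.

*Case 2: $p\to\infty$.* Put $L=\log p$. We use the following moderate deviation bound (Dembo and Zeitouni, 1998, Theorem 3.7.1). If $\bar V$ is the mean of $n$ bounded, centered, i.i.d. vectors with invertible covariance $\Sigma$, and if $L\to\infty$ and $L/n\to0$, then for every open set $\Gamma$,

$$\liminf L^{-1}\log P(\sqrt{n/L}\,\bar V\in\Gamma)\ge-\tfrac12\inf_{u\in\Gamma}u^\top\Sigma^{-1}u .$$

Given a used $j$, choose $i$ with $\rho_{ij}\ne0$ and $0<\delta<|\rho_{ij}|/2$. The bound gives

$$P\left\{\min(|\bar V_i|,|\bar V_j|)>\sqrt{(2+4\delta)L/n}\right\}\ge p^{-(2+4\delta)/(1+|\rho_{ij}|)-o(1)},$$

where $(2+4\delta)/(1+|\rho_{ij}|)<2$.

By Hoeffding's inequality, $|\bar c_i|$, $|\bar c_j|$ and $|\bar y-\mu|$ are all at most $\sqrt{6L/n}$, except with probability at most $6p^{-3}$. When both events occur, (2) gives $nI(r_l)\ge nr_l^2/2\ge(1+2\delta-o(1))L$ for $l=i,j$. Thus (1) holds, and Lemma 1 gives a contradiction. ∎

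**Theorem 2 (Reversal just above $\log_2p$).** *For every $\varepsilon>0$ there is an $n_\varepsilon$ such that the vote for $f_3$ is reversed whenever $p\ge4$ and $n\ge\max\{n_\varepsilon,(1+\varepsilon)\log_2p\}$.*

*Proof.* Theorem 1 covers bounded $p$. By Lemma 1 and symmetry, it suffices to verify (1) for $\{i,j\}=\{1,2\}$ along any sequence with $p\to\infty$ and $n\ge(1+\varepsilon)\log_2p$.

*Constants.* Define $b_0\in(0,1)$ by $I(b_0)=(\log2)/(1+\varepsilon)$, and let $\eta=(1-b_0^2)/4$. Choose $\delta\in(0,1/2)$ so small that

$$\theta=\frac{1-2\delta}{\sqrt{1-\eta^2}}\quad\text{satisfies}\quad\theta^2(1-\delta)\ge1+\delta .$$

Define $b>0$ by $nI(b)=(1-\delta)\log p$. Then $b\le b_0$ and $nb^2\to\infty$.

*A rare event.* Let $W_l=YX_l$ for $l=1,2$. Enumerating $(X_1,X_2,X_3)$ gives three facts:

- $W_1$ and $W_2$ are independent fair signs.
- If $W_1\ne W_2$, then $Y=-1$.
- Given $W_1=W_2=w$, the label $Y$ is a fair sign, for either value of $w$.

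Let $F$ be the event that both $\bar W_1$ and $\bar W_2$ lie in $[(1-\delta)b,b]$. Tilt a column of fair signs by the parameter $\lambda>0$ with $\tanh\lambda=(1-\delta/2)b$. Under the tilted law, Chebyshev's inequality puts the column mean in this interval with probability at least $1-4/(n\delta^2b^2)=1-o(1)$. On that event, the density of the original law with respect to the tilted law is at least $e^{-n(\lambda b-\log\cosh\lambda)}\ge e^{-nI(b)}$. By independence,

$$P(F)\ge(1-o(1))\,p^{-2+2\delta}. \tag{3}$$

*The correlations on $F$.* Condition on values of $\bar W_1,\bar W_2$ allowed by $F$. The two columns are then independent uniform rearrangements. The fraction $d$ of rows in which they differ has mean $(1-\bar W_1\bar W_2)/2\ge2\eta$. By the hypergeometric formula, its variance is at most $1/n$.

Now condition on both columns. Since $X_l=YW_l$, the three facts give

$$\bar y=-d+\xi_0,\qquad\bar c_1=\frac{\bar W_2-\bar W_1}2+\xi_1,\qquad\bar c_2=\frac{\bar W_1-\bar W_2}2+\xi_2,$$

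where each $\xi_l$ is centered with variance at most $1/n$. Also $|\bar W_1-\bar W_2|\le\delta b$. By Chebyshev's inequality, with probability $1-o(1)$ given $F$,

$$|\bar y|\ge\eta,\qquad|\bar c_1|\le\delta b,\qquad|\bar c_2|\le\delta b .$$

On this event $y$ is nonconstant, because $|\bar c_1|<\bar W_1$. For $l=1,2$,

$$r_l=\frac{\bar W_l-\bar c_l\bar y}{\sqrt{(1-\bar c_l^2)(1-\bar y^2)}}\ge\theta b .$$

Hence $nI(r_l)\ge\theta^2nI(b)\ge(1+\delta)\log p$. Together with (3), this proves (1). ∎

**Theorem 3 (No misranking below the threshold).** *For every fixed teacher $f$ there is a constant $A$ such that the vote is faithful whenever $n\ge2$ and $p\ge A2^n\log p$.*

*Proof.* Fix a used $j$ and an ignored $z$. The positive constants $c,C$ depend only on $f$. By taking $A$ large, we may assume that $p$ is large, $2^n/p$ is small, $q\ge p/2$, and $\kappa:=2^{1-n}\ge1/q$.

*Step 1: reduction to perfect columns.* Let $B_i=\mathbf 1\{c_i=\pm y\}$ and

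$$\psi(B)=\int_0^1(B_j-B_z)\prod_{i\ne j,z}(1-sB_i)\,ds .$$

This equals $(B_j-B_z)/\sum_iB_i$ when $B\ne0$, and zero otherwise. If $y$ is nonconstant and $B\ne0$, the winner is uniform among the $i$ with $B_i=1$. If $y$ is constant, $j$ and $z$ have equal chances. Therefore

$$\big|v_n(j)-v_n(z)-M\big|\le(1-\kappa)^q\le p^{-A},\qquad M=E[\psi(B);\,y\text{ nonconstant}]. \tag{4}$$

For a function $g\ge0$ of the used covariates, define

$$\Phi(g)=E\Big[\psi(B')\prod_{a=1}^ng(x^a)\Big],\qquad B_i'=\mathbf 1\{c_i\text{ is constant}\}.$$

Let $g_\pm=(1\pm f)/2$. The vector $YX$ has density

$$g_0(x)=g_+(x)+g_-(-x)=1+\sum_{|S|\text{ odd}}\hat f(S)\chi_S(x)$$

with respect to the uniform law. Multiplying each row by its label turns the columns $\pm y$ into the constant columns, so $E\psi(B)=\Phi(g_0)$. Removing the two constant label vectors gives

$$M=\Phi(g_0)-\Phi(g_+)-\Phi(g_-).$$

*Step 2: expansion of $\Phi$.* Write $g_S=E[g(X)\mid X_i,\ i\in S]$. Summing over the values of the constant columns gives

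$$E\Big[\prod_{i\in S}B_i'\prod_ag(x^a)\Big]=\kappa^{|S|}Eg_S^n .$$

Integrate out the ignored columns and expand the remaining product in $\psi$. With $S$ ranging over sets of used covariates,

$$\Phi(g)=\sum_{S\ni j}(-1)^{|S|-1}w_{|S|}\Delta_S(g),$$

where

$$\Delta_S(g)=Eg_S^n-Eg_{S\setminus j}^n,\qquad w_m=\int_0^\kappa u^{m-1}(1-u)^{q-1}du .$$

Integrating over $[0,1/q]$ and over $[0,1]$ shows that $1/(emq^m)\le w_m\le(m-1)!/q^m$. Also $|\Delta_S(g)|\le\|g\|_\infty^n$.

Let $\ell(g)$ be the least size of a set $S\ni j$ with $\hat g(S)\ne0$. If there is no such set, then $\Phi(g)=0$. Otherwise, for $S\ni j$ with $|S|\le\ell(g)$, we have $g_S=g_{S\setminus j}+\hat g(S)\chi_S$. Averaging over $X_j$ and using Jensen's inequality,

$$\Delta_S(g)=\sum_{m\ge2,\ m\text{ even}}\binom nm\hat g(S)^m\,Eg_{S\setminus j}^{\,n-m}\ge\hat g(S)^2(Eg)^{n-2}. \tag{5}$$

The sum vanishes when $|S|<\ell(g)$. It follows that, for $g\in\{g_0,g_+,g_-\}$,

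$$(-1)^{\ell(g)-1}\Phi(g)\ge c(Eg)^{n-2}p^{-\ell(g)}-C\|g\|_\infty^np^{-\ell(g)-1}. \tag{6}$$

*Step 3: the sign of $M$.* Put $\ell=\ell(g_+)=\ell(g_-)\le k$. Note that $Eg_0=1$, $\|g_0\|_\infty\le2$ and $\|g_\pm\|_\infty\le1$.

Suppose $\ell$ is even. Either $\Phi(g_0)=0$ or $\ell(g_0)$ is odd, and in the latter case (6) gives $\Phi(g_0)\ge0$. One of $g_\pm$ has mean at least $1/2$. Applying (6) to both gives

$$M\ge c2^{-n}p^{-\ell}-Cp^{-\ell-1}.$$

Suppose $\ell$ is odd. Then $\ell(g_0)=\ell$, and $\hat g_\pm(S)=\pm\hat g_0(S)/2$ for $|S|=\ell$. Since $g_0(x)$ dominates both $g_+(x)$ and $g_-(-x)$, the identity in (5) gives $\Delta_S(g_\pm)\le\Delta_S(g_0)/4$ for these $S$. Hence

$$M\ge cp^{-\ell}-C2^np^{-\ell-1}.$$

In both cases $M\ge cp^{-k-1}$ once $A$ is large. This exceeds the error in (4) for large $A$. ∎

**Corollary 1.** *There is a constant $C$ such that, for $2\le n\le\log_2p-\log_2\log p-C$, every limiting KDDT of $f_3$ has six leaves. Under the conditions of Theorem 2, every limiting KDDT of $f_3$ splits only on ignored covariates in its first $p-3$ levels and has $6\cdot2^{p-3}$ leaves.*

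*Proof.* A tree that splits only on $x_1,x_2,x_3$, and stops when $f_3$ is constant, has six leaves. The first claim follows by applying Theorem 3 to the finitely many nonconstant restrictions of $f_3$, in dimensions $p$, $p-1$ and $p-2$. For the second, a split on an ignored covariate leaves the same teacher in one dimension fewer. Theorem 2 therefore applies until no ignored covariate remains. ∎

**Theorem 4 (The universally safe sample sizes).** *Let $n\ge2$. The vote is faithful for all teachers in all dimensions if and only if $n\le3$. For each $n\ge5$ there is a teacher whose vote is reversed.*

The counterexamples in this proof are teachers that output class probabilities.

*Proof. Step 1: a formula for the margin.* Given $y$, order all columns by $|r(c,y)|$. Assign to the tied classes, in increasing order, consecutive subintervals of $[0,1]$ whose lengths are their uniform probabilities. Let $t\mapsto h_{y,t}(c)$ be the distribution function of a uniform point in the interval of $c$. The stump draws such a point independently for each column and selects the largest.

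The function $h_{y,t}(c)$ is even in $c$ and in $y$, and its mean over uniform $c$ is $t$. A prime denotes $\partial/\partial t$. Integrating out an ignored column $c_z$ gives

$$v_n(j)-v_n(z)=\sum_y\int_0^1E\Big[\prod_{a=1}^n\frac{1+y_af(x^a)}2\,(th'_{y,t}-h_{y,t})(c_j)\prod_{i\ne j,z}h_{y,t}(c_i)\Big]dt, \tag{7}$$

where $E$ is over the uniform design. The factor $th'_{y,t}-h_{y,t}$ has mean zero. Define

$$a_y(t)=E[c(1)c(2)h_{y,t}(c)],$$

where $c(1),c(2)$ are the first two entries of a uniform column. Then $|a_y(t)|\le t$ and $a_y(1)=0$. For constant $y$, $a_y\equiv0$.

*Step 2: $n\le3$.* Expand the product over rows in (7). The constant term vanishes, and terms of odd degree cancel between $y$ and $-y$. Only the $\binom n2$ pair terms remain, and they are equal.

Expand $f(x^1)f(x^2)$ in the products $\chi_S(x^1)\chi_T(x^2)$. Evenness in each column forces $S=T$, and the mean-zero factor forces $j\in S$. For $s=|S|$, integration by parts gives

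$$\int_0^1(ta_y'-a_y)a_y^{s-1}t^{p-1-s}dt=-\frac ps\int_0^1a_y^s\,t^{p-1-s}dt .$$

Thus

$$v_n(j)-v_n(z)=\binom n2\frac p{2^n}\sum_{S\ni j}\frac{\hat f(S)^2}{|S|}\int_0^1t^{p-1-|S|}\Big(-\sum_yy_1y_2\,a_y(t)^{|S|}\Big)dt .$$

This has the form of the noisy influence used as a splitting criterion by Blanc et al. (2020), with different weights.

For $n=2$, the expression in parentheses is $2\min(t,1-t)^{|S|}$. For $n=3$ and nonconstant $y$, the classes are the constant columns, the remaining imperfect columns, and $\pm y$. Their probabilities are $\frac14,\frac12,\frac14$. The expression is then $4\alpha^{|S|}-2\beta^{|S|}$, where $\alpha$ and $\beta$ interpolate linearly the values

$$(0,\tfrac14,\tfrac14,0)\quad\text{and}\quad(0,\tfrac14,-\tfrac14,0)\qquad\text{at }t=0,\tfrac14,\tfrac34,1 .$$

Since $|\beta|\le\alpha$, all weights are positive, and the vote is faithful.

*Step 3: a family of teachers.* Take disjoint sets $R,S$ of covariates, with $s=|S|$ even, and one further covariate $z$. Let $g,\varphi$ depend only on $R$, with $\|g\|_\infty<1$. For small $\tau>0$, put

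$$f=g+\tau\varphi\chi_S .$$

For $j\in S$, the margin (7) is a polynomial in $\tau$. Its constant term vanishes by the mean-zero factor, and its linear term vanishes by evenness. After integration by parts, the coefficient of $\tau^2$ is $\frac14\binom n2J_s$, where

$$J_s=-\sum_yy_1y_2\int_0^1a_y^s\Big\{G_y+\frac{(tG_y)'}s\Big\}dt,$$

$$G_y(t)=E\Big[\varphi(x^1)\varphi(x^2)\prod_{a\ge3}\frac{1+y_ag(x^a)}2\prod_{i\in R}h_{y,t}(c_i)\Big].$$

Each $G_y$ is Lipschitz and does not depend on $s$. If $J_s<0$, then $z$ outranks every covariate in $S$ for small $\tau$.

*Step 4: $n\ge5$.* Take $R=\emptyset$, $\varphi=1$ and $g$ constant, so that $S$ is the set of used covariates. Now let $\alpha=a_{(1,-1,\dots,-1)}$ and $\beta=a_{(1,1,-1,\dots,-1)}$. As $g\downarrow-1$,

$$J_s\to(1+1/s)\int_0^1(2\alpha^s-\beta^s)\,dt .$$

This limit is negative for large even $s$ if $\max|\beta|>\max|\alpha|$, which we now verify.

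Let $\bar U_m$ be the mean of $m$ fair signs, and recall that $E|\bar U_m|$ is nonincreasing in $m$. Symmetry in rows $2,\dots,n$ and $0\le h\le1$ give

$$|\alpha|\le\tfrac12E|\bar U_{n-1}|\le\tfrac12E|\bar U_4|=\tfrac3{16}.$$

For $\beta$, put $m=n-2$, and let $D$ count the rows $a\ge3$ with $c(a)\ne c(1)$. Then $D$ is binomial$(m,\frac12)$ and independent of $c(1)c(2)$. The $2\times2$ table of $c$ against $y$ gives

$$\frac{mr^2}{2+mr^2}=\begin{cases}D/n,&c(1)=c(2),\\(2D-m)^2/n^2,&c(1)\ne c(2).\end{cases}$$

The indicator that this quantity is below $2/n$ equals $h_{y,t}$ for some $t$. At that $t$,

$$-2\beta(t)=P\{(2D-m)^2<2n\}-P(D\le1).$$

For $m=3,4,5$, the right side is $\frac12,\frac9{16},\frac34$. For $m\ge6$, it is at least $\frac12-\frac7{64}$ by Markov's inequality. All these values exceed $\frac38$, so $\max|\beta|>\frac3{16}$. Choosing $s$, then $g$, then $\tau$ gives a reversed vote.

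*Step 5: $n=4$.* Up to sign there are eight columns. Suppose $y$ has a single minority row. The classes, in increasing order, are the constant column, the three columns isolating another row, the three balanced columns, and $y$ itself. At $t=0,\frac18,\frac12,\frac78,1$, the piecewise linear function $8a_y$ takes the values

- $0,1,2,1,0$ if the minority row is $1$ or $2$;
- $0,1,0,-1,0$ if it is $3$ or $4$.

If $y$ is balanced, the classes are the three columns of zero gain, the four columns isolating a row, and $y$. The middle class contributes zero to $a_y$, so $|a_y|\le\frac18$.

Thus $|a_y(t)|$ attains its maximum $\frac14$ only at $t=\frac12$, and only for the four vectors $y$ whose minority row is $1$ or $2$. These have $y_1y_2=-1$ and a common function $a_y=a$. When the minority row is $1$, $h_{y,1/2}(c)$ indicates that $c(1)$ is the majority of $c(2),c(3),c(4)$. The measure proportional to $a^s\,dt$ concentrates at $\frac12$ as $s\to\infty$, so

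$$\frac{J_s}{\int_0^1a^s\,dt}\to2^{-|R|}Q,\qquad Q=E\big[\varphi(\operatorname{maj}(x^2,x^3,x^4))\,\varphi(x^2)\{1+g(x^3)g(x^4)\}\big],$$

where the majority is taken coordinatewise. It remains to make $Q$ negative.

Take $|R|=10$, and write its coordinates as $(u,w)\in\{-1,1\}\times\{-1,1\}^9$. Set

$$\varphi=u\Big(2-\sum_{i=1}^9w_i\Big),\qquad g=u-\mathbf 1\{u=w_1=\dots=w_9=1\}.$$

The event $u^3=u^4$ contributes zero to $Q$, because the integrand is then odd in $u^2$. If $u^3=1$ and $u^4=-1$, the factor $1+g(x^3)g(x^4)$ is the indicator that $w^3=(1,\dots,1)$. In that case the majority has first coordinate $u^2$ and remaining coordinates $m_i=\max(w_i^2,w_i^4)$, where superscripts still index rows. Since $Em_i=E[m_iw_i^2]=\frac12$,

$$E\Big[\Big(2-\sum_im_i\Big)\Big(2-\sum_iw_i^2\Big)\Big]=4-9+\tfrac92=-\tfrac12 .$$

The case $u^3=-1$, $u^4=1$ is symmetric, so $Q=-2^{-11}$. Multiplying $g$ by a constant slightly below one keeps $Q<0$ and ensures $\|g\|_\infty<1$. Then $J_s<0$ for large even $s$, and the vote is not faithful. ∎
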